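# Universality of the Control Variates Method for Frequency Estimators with Seminorm Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Pratap and Kulkarni [2021] lowered the variance of Count-Min-Sketch and Count-Sketch with a control variate, and asked which control variate is best. We compare the method with all streaming algorithms. Fix a finite family of linear queries, such as item frequencies, and a seminorm that measures the permitted error, the pair being polynomially conditioned. Suppose that a turnstile algorithm, possibly nonlinear and multi-pass, meets this guarantee on integer frequencies up to a sufficiently large polynomial. Let $s$ be its number of passes times its number of bits.

We prove that a one-pass linear sketch with $\tilde O(s^2)$ real counters meets the same guarantee, up to any fixed factor greater than one. It consists of exact counters, which determine a control variate, and $\ell_1$ sampling after a change of variables. The exponent two cannot be lowered.

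For seminorms with polylogarithmic type 2 constant, $\tilde O(s)$ counters suffice. The estimator is then one row of Count-Sketch, after a change of variables, with linear control variates. For these seminorms an exactly unbiased estimator of this form also matches the variance guarantee of every unbiased algorithm.

Our bounds do not depend on the number of queries. We prove that the sketches exist, but do not construct them efficiently or charge for their description.

## 1 INTRODUCTION

A stream of updates over the universe $[n]$ defines a frequency vector $f\in\mathbb R^n$. A frequency estimator keeps a small summary from which it can later estimate any coordinate $f_a$. More generally, it estimates $\langle q,f\rangle$ for a query $q$ from a known family $\mathcal Q$. Range counts, marginals and subset sums all have this form.

The accuracy is commonly expressed by a seminorm of $f$. Count-Min-Sketch [Cormode and Muthukrishnan, 2005] has error $\varepsilon\|f\|_1$, and Count-Sketch [Charikar et al., 2004] has error $\varepsilon\|f\|_2$. Pratap and Kulkarni [2021] use the sketch of the all-ones vector $\mathbf 1$ as a control variate. With $k$ counters and the optimal coefficient, their variance is at most $\min_\beta\|f-\beta\mathbf 1\|_2^2/k$. Other beliefs about the data, such as smoothness or closeness to the span of learned features, give other seminorms.

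Pratap and Kulkarni ask for the best control variate, and how to choose one for a given task. There is a larger question behind these. Could a nonlinear summary, a better decoder or further passes succeed where every control variate fails? We show that for seminorm guarantees such methods save at most a square in space, up to logarithmic factors. For a large class of seminorms, including theirs, they save only logarithmic factors.

### 1.1 OUR APPROACH – EXTRACTING A CONTROL VARIATE FROM AN ARBITRARY ALGORITHM

Our estimators use two fixed matrices $A,B$ and a fixed vector $c_q$ for each query. We store $Af$ exactly, together with a standard random sketch of $Bf$. At query time we compute a baseline $g$ from $Af$ and subtract its sketch. This gives an unbiased estimate $\hat z$ of $B(f-g)$, and we report

$$\hat y_q=\langle c_q,Bg\rangle+\langle c_q,\hat z\rangle. \tag{1}$$

The mean of (1) does not depend on $g$, while its variance depends only on $f-g$. Thus $g$ acts as a control variate.

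The task is to find $A$ and $B$ inside an algorithm about which we know only its memory and its accuracy. We add noise at many scales to its input, and take the Fourier transform of the square root of the distribution of its memory states. This gives a single random counter $\langle w,f\rangle$. Accuracy forces the counter to respond to every vector that a query must detect. Small memory forces it to respond weakly to the noise. The distribution of $w$ defines $B$.

The vector $Bf$ may still be large when the permitted error is small. We show that this excess is controlled by an *average* of the queries under one fixed distribution. A few exact counters then remove it, however many queries there are. These counters define $A$.

### 1.2 OUR RESULTS

Let $n\ge2$, let $\mathcal Q\subset\mathbb R^n$ be finite and nonempty, and let $\|\cdot\|$ be a seminorm on $\mathbb R^n$. Put $\|v\|_*=\max\{\|v\|,\max_{q\in\mathcal Q}|\langle q,v\rangle|\}$. We assume throughout that, for some $\kappa\ge1$,

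$$\kappa^{-1}\|v\|_\infty\le\|v\|_*\le\kappa\|v\|_\infty\qquad\text{for all }v. \tag{2}$$

The left inequality is automatic if $\mathcal Q$ contains the point queries. The notation $\tilde O$ hides powers of $\log(n\kappa)$ only.

The seminorm has *type $p\in[1,2]$ with constant $\tau\ge1$* if, for all vectors $v_i$ and independent random signs $\sigma_i$,

$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^p\le\tau^p\sum_i\|v_i\|^p.$$

Every seminorm has type 1 with $\tau=1$.

We model the competing algorithm as an *$s$-bit protocol*, with $s\ge1$. Alice and Bob hold $x,y\in\{-M,\dots,M\}^n$, and $f=x+y$. They exchange at most $s$ bits, in any number of rounds, using public and private coins. Afterwards Bob receives $q\in\mathcal Q$ and outputs $Y$. We call the protocol

- *accurate* if $\Pr[\,|Y-\langle q,f\rangle|\le\|f\|\,]\ge2/3$ for all $x,y,q$;
- *unbiased* if $\mathbb E[Y]=\langle q,f\rangle$ and $\mathrm{Var}[Y]\le\|f\|^2$ for all $x,y,q$.

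A turnstile algorithm with $P$ passes and $s_0$ bits gives a protocol with $s\le2Ps_0$, by passing its memory back and forth.

**Theorem 1.** *Assume (2), and let $\|\cdot\|$ have type $p$ with constant $\tau$. Let $0<\delta\le1$ and $M\ge C_0(n\kappa)^{11}/\delta$, where $C_0$ is an absolute constant. If an accurate $s$-bit protocol exists, then there is a random linear sketch with*

$$\tilde O\big(\tau^2s^{2/p}/\delta^4\big)$$

*counters and an estimator of the form (1), with $g\in\arg\min\{\|g\|:Ag=Af\}$, such that for all $f\in\mathbb R^n$ and $q\in\mathcal Q$,*

$$|\mathbb E[\hat y_q]-\langle q,f\rangle|\le(1+\delta)\|f\|,\qquad \mathrm{Var}[\hat y_q]\le\delta^2\|f\|^2.$$

*In particular, for every seminorm satisfying (2), $\tilde O(s^2/\delta^4)$ counters give error at most $(1+3\delta)\|f\|$ with probability at least $3/4$.*

**Theorem 2.** *Take $\delta$ and $M$ as in Theorem 1, assume (2), and let $\|\cdot\|$ have type 2 with constant $\tau$. Suppose that an accurate or an unbiased $s$-bit protocol exists. Then there are matrices $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{n\times n}$, with $r=\tilde O(\tau^2s/\delta^2)$, and vectors $K_1,\dots,K_r$ and $c_q$ with the following property. For any $k\geq 1$, let $S$ be one Count-Sketch row of width $k$, and put*

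$$X=\langle Sc_q,SBf\rangle,\qquad Z_i=\langle Sc_q,SK_i\rangle,\qquad \hat y_q=X-\sum_{i=1}^r(Af)_i\,(Z_i-\mathbb E[Z_i]).$$

*Then for all $f\in\mathbb R^n$ and $q\in\mathcal Q$,*

$$\mathrm{Var}[\hat y_q]\le\tilde O\Big(\frac{\tau^4s}{\delta^2k}\Big)\|f\|^2.$$

*If the protocol is accurate, the bias is at most $(1+\delta)\|f\|$. If it is unbiased, we can take $\delta=1$ and have $\mathbb E[\hat y_q]=\langle q,f\rangle$.*

The square in Theorem 1 is needed, even if the sketch is allowed an arbitrary decoder.

**Proposition 3.** *For every large integer $k$ and $n=k^{20}$, there is a query family with the following properties for $\|f\|=\|f\|_1/(400k)$. Condition (2) holds with $\kappa=n$. A two-pass turnstile algorithm with $k\cdot\mathrm{polylog}(nM)$ bits is accurate. Every linear sketch that has error at most $2\|f\|$ with probability $2/3$, for each real $f$ and each query, needs more than $k^2/100$ counters.*

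**Comment on the variance reduction:** Theorem 2 has the same form as the estimator of Pratap and Kulkarni. The control variates $Z_i$ do not depend on the stream, and their coefficients come from exact counters. Up to a small change in the coefficient, their Count-Sketch estimator is the case $B=I$, $K_1=\mathbf 1$ and $A=\mathbf 1^{\mathsf T}/n$.

Euclidean seminorms have type 2 with $\tau=1$. The $\ell_t$ and Schatten-$t$ norms with $2\le t\le\infty$ have $\tau=O(\sqrt{\log n})$, as does the maximum of polynomially many Euclidean seminorms. The constant does not grow when we compose with a linear map or take the distance to a subspace of baselines. For all these guarantees, when $\kappa=\mathrm{poly}(n)$, the method is optimal up to polylogarithmic factors.

**Comment on streams without deletions:** Suppose $\|\mathbf 1\|=0$, as in the guarantee of Pratap and Kulkarni. The players can then insert $x+M\mathbf 1$ and $y+M\mathbf 1$, and subtract $2M\langle q,\mathbf 1\rangle$ from the answer. Theorems 1 and 2 therefore also apply to algorithms that work only on insertion-only streams of length at most $4nM$.

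**Comment on the overhead:** We measure a sketch by its number of real counters. Its matrices and hash functions are not charged, and we make no claim about running time.

In Theorem 2 the counters are easily made finite. The estimate is $\langle\ell_q,f\rangle$ for a random vector $\ell_q$ in the row space of the sketch. When the variance is at most $\|f\|^2$, taking $f=e_1,\dots,e_n$ gives $\mathbb E\|\ell_q\|_2^2\le10n\kappa^2$. Round an orthonormal basis of the row space to $O(\log M)$ bits per entry. For integer $f$ with $\|f\|_\infty\le 2M$, this gives counters of $O(\log M)$ bits and adds root mean square error at most $1/M$.

**Earlier work:** Chen and Zhang [2017] remove a constant baseline together with outliers. Larsen et al. [2021] show that a median of three Count-Sketch rows has variance $O(\|f\|_1^2/k^2)$, so nonlinear decoding can help. Kang et al. [2026] relate control variates to maximum likelihood for sketches. Bulánek et al. [2026] answer linear queries under the $\ell_1$ guarantee by applying Count-Sketch after a factorization. Our theorems give a general converse to constructions of this kind: every small-space algorithm yields a factorization.

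The closest result in technique is due to Andoni et al. [2015]. They show that an $s$-bit protocol approximating a norm within a factor $D$ gives an embedding into $\ell_1$ with distortion $O(sD\log n)$. We borrow their route from information to Hilbert space to a linear map, which builds on Bar-Yossef et al. [2004], Andoni et al. [2010] and Aharoni et al. [1985]. Their theorem does not apply here, since a frequency estimator need not approximate its own seminorm. It also loses a factor $s$ in accuracy. The new ingredient is inequality (5) below and its use to obtain control variates. With it we preserve the accuracy, and in type 2 also the space and the unbiasedness.

Li et al. [2014] convert one-pass turnstile algorithms for very long streams into linear sketches, and Jiang et al. [2026] treat streams of polynomial length. Ai et al. [2016] give a multi-pass version that keeps the passes. These reductions cover more general problems, but they do not remove passes or give a decoder of a prescribed form. Results in a similar spirit are known for statistical estimation [Donoho, 1994] and differential privacy [Nikolov and Tang, 2024].

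**Organisation of the paper:** Section 2 collects the tools and the two basic sketches. Section 3 extracts a random counter from a protocol and then proves the three results. Section 4 lists what remains open.

## 2 BACKGROUND

**Notations:** We write $e_1,\dots,e_n$ for the standard basis and $C$ for absolute constants. The squared Hellinger distance is $h^2(P,P')=\frac12\int(\sqrt{dP}-\sqrt{dP'})^2$. The metric $h$ is at most one, and it does not increase when the same randomized map is applied to both distributions.

**Fact 4** (Facts about Hellinger distance).

1. *The total variation distance is at most $\sqrt2\,h$.*
2. *$(\mathbb E_PY-\mathbb E_{P'}Y)^2\le4h^2(P,P')\,(\mathbb E_PY^2+\mathbb E_{P'}Y^2)$.*
3. *If a fair bit selects between $P$ and $P'$, its mutual information with the sample is at least $h^2(P,P')$.*
4. *The transcript distributions of a private-coin protocol satisfy $h^2(\Pi_{x,y},\Pi_{x',y})\le2h^2(\Pi_{x,y},\Pi_{x',y'})$.*

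Items 1 and 2 follow from Cauchy–Schwarz. Items 3 and 4 are in Bar-Yossef et al. [2004].

**Fact 5** (Facts about normed spaces).

1. [Bretagnolle et al., 1966; Talagrand, 1990] *Let $N(v)=(\mathbb E|\langle w,v\rangle|^p)^{1/p}$ for a bounded random $w\in\mathbb R^n$ and $1\le p\le2$. There is a matrix $B$ with $O(n\log n)$ rows such that $N(v)\le\|Bv\|_1\le2N(v)$ for all $v$.*
2. [Carl and Pajor, 1988] *Let $T$ map $\mathbb R^d$ linearly into a Hilbert space, with columns of norm at most one. For each $r\ge1$ there is a matrix with $r$ rows on whose kernel $\|Tz\|_2\le C\sqrt{\log(2d)/r}\,\|z\|_1$.*
3. [Maurey, 1974] *Let a normed space have type 2 with constant $\tau$. A linear map from a subspace into a Hilbert space extends to the whole space with its norm multiplied by at most $C\tau$.*

Item 3 also holds for seminorms, by passing to the quotient by the null space.

### 2.1 REVISITING COUNT-SKETCH

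A Count-Sketch row of width $k$ is a matrix $S$ with $k$ rows. Each column holds one random sign in a random position, independently of the other columns. For fixed $c$ and $z$ (see Larsen et al. [2021, Lemma 3]),

$$\mathbb E\langle Sc,Sz\rangle=\langle c,z\rangle,\qquad \mathrm{Var}\langle Sc,Sz\rangle\le2\|c\|_2^2\|z\|_2^2/k. \tag{3}$$

With several independent rows, a coordinate is estimated by the median of the row estimates.

### 2.2 REVISITING $\ell_1$ SAMPLING

We need an exactly unbiased form of $\ell_1$ sampling for real vectors. It is a variant of the subsampling method of Indyk and Woodruff [2005], and we include a proof.

**Lemma 6.** *For $d\ge2$ there is a random linear sketch on $\mathbb R^d$ with $O(\log^3d)$ counters that, for every $z$, yields a vector $\hat z$ with $\mathbb E[\hat z]=z$ and $\mathbb E\|\hat z\|_1^2=O(\log^4d)\|z\|_1^2$.*

*Proof.* Let $\ell=\lceil\log_2d\rceil$. A Cauchy sketch with $O(\ell)$ counters gives a number $U$ with $\|z\|_1\le U\le2\|z\|_1$, except with probability $d^{-4}$ [Indyk, 2006].

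Draw independent uniform $u_i\in[0,1]$. For $0\le j\le\ell$, call item $i$ *present at level $j$* if $u_i\le2^{-j}$. At each level keep two independent Count-Sketches of the present items. Each has width $C\ell$ and an odd number of rows, about $C\ell$.

Let $E_{ij}$ and $E'_{ij}$ be the medians, in these two sketches, of the signed contributions of the *other* present items to the estimate of $i$. They are defined whether or not $i$ is present, and do not depend on $u_i$. If $i$ is present, the sketches return $z_i+E_{ij}$ and $z_i+E'_{ij}$.

Let $j(i)$ be the least $j<\ell$ with $|z_i+E_{ij}|\ge2^{-j}U$, or $\ell$ if there is none. Set

$$\hat z_i=2^{j(i)}\big(z_i+E'_{i,j(i)}\big)\,\mathbb 1[u_i\le2^{-j(i)}].$$

The decoder computes this by scanning the levels in increasing order, and returns zero if $i$ disappears first. Averaging over $u_i$ leaves $z_i+E'_{i,j(i)}$. Flipping the signs of $i$ in the second sketches negates the last term and preserves $j(i)$. Hence $\mathbb E[\hat z_i]=z_i$.

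We always have $\|\hat z\|_1\le2d^2\|z\|_1$. So we may assume $z\ne0$, ignore events of probability $O(d^{-4})$, and take $U$ to be correct. The sums

$$W_j=\sum_{i\text{ present at level }j}\min\{1,2^j|z_i|/U\}$$

have mean at most one, as does the number of items present at level $\ell$. By Chernoff's bound we may assume that all of them are $O(\ell)$.

The function $\min\{1,|\cdot|\}$ is subadditive. Thus the error $E$ of one row at level $j$ satisfies $\mathbb E\min\{1,2^j|E|/U\}\le W_j/(C\ell)\le1/16$. By Markov's and Chernoff's bounds, we may assume $|E_{ij}|,|E'_{ij}|\le2^{-j}U/4$ for all $i,j$.

Minimality of $j(i)$ now gives $|z_i|\le\frac52\,2^{-j(i)}U$, so $|\hat z_i|\le3U$. An item with $\hat z_i\neq0$ and $j(i)=j<\ell$ contributes at least $3/4$ to $W_j$. Therefore $\hat z$ has $O(\ell^2)$ nonzero entries, which proves the bound. □

## 3 ANALYSIS

If $s>n$, both theorems follow by storing $f$ itself: take $A=I$, $B=\kappa I$, $c_q=q/\kappa$ and $K_i=\kappa e_i$. We therefore assume $s\le n$.

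### 3.1 FROM A PROTOCOL TO ONE RANDOM COUNTER

We treat two cases together. In the *accurate case*, $p\in[1,2]$ and we set $\alpha=1+\delta$. In the *unbiased case*, $p=2$, $\delta=1$ and we set $\alpha=0$.

**Lemma 7.** *In either case there are a bounded random vector $w\in\mathbb R^n$, a distribution $\pi$ on $\mathcal Q$ and a number*

$$\Gamma=O\big(\tau s^{1/p}\log^2(n\kappa)/\delta\big)$$

*such that $N(v)=(\mathbb E|\langle w,v\rangle|^p)^{1/p}$ satisfies, for all $v\in\mathbb R^n$,*

$$|\langle q,v\rangle|\le N(v)+\alpha\|v\|\quad\text{for all }q\in\mathcal Q, \tag{4}$$

$$N(v)^p\le\Gamma^p\big(\|v\|^p+\mathbb E_{q\sim\pi}|\langle q,v\rangle|^p\big). \tag{5}$$

*Proof.* We use the parameters

$$\zeta=\frac1{1024\,n^3\kappa^4},\qquad j_0=\Big\lceil\log_2\frac{12ns}{\zeta}\Big\rceil,\qquad J=j_0+\lceil4\log_2(n\kappa)\rceil,$$

$$\lambda_j=\frac{\delta\,2^{-j/p}}{500\,\tau(J+1)},\qquad H=\frac{2\kappa}{\lambda_{j_0}},\qquad L=1000\cdot2^{J+2}n^2\kappa,\qquad\eta=\frac{\delta}{20\kappa}.$$

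Since $2^J=O(n^9\kappa^8)$, the assumption on $M$ gives $M\ge3L/\eta$.

**Step 1: Reduction to one distribution of vectors.** We will prove the following.

> **Claim.** Let $\mu$ be a finitely supported distribution on $[-n\kappa,n\kappa]^n$ with $\mathbb E_\mu\|v\|^p\le1$ and $\mathbb E_\mu|\langle q,v\rangle|^p\le1$ for each $q$. Then some random $w$ with $\|w\|_\infty\le512(H+1)$ satisfies (4) and $\mathbb E_\mu N(v)^p\le\Gamma^p$.

We first check that this suffices. Let $\mu_0$ be a finitely supported distribution on $\{\|v\|_*=1\}$, and define $m\geq 0$ by

$$m^p=\mathbb E_{\mu_0}\|v\|^p+\max_q\mathbb E_{\mu_0}|\langle q,v\rangle|^p.$$

We have $m\ge1/n$. To see this, let $F$ consist of $\mathcal Q$ and all $y$ with $|\langle y,\cdot\rangle|\le\|\cdot\|$. Then $F$ is compact, spans $\mathbb R^n$, and $\|v\|_*=\max_{y\in F}|\langle y,v\rangle|$. Choose $y_1,\dots,y_n\in F$ with the largest absolute determinant. By Cramer's rule, every element of $F$ is a combination of these with coefficients in $[-1,1]$. Hence $1\le\sum_i\mathbb E_{\mu_0}|\langle y_i,v\rangle|\le nm$.

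The Claim therefore applies to the law of $v/m$. Let $\nu$ be the resulting law of $w$, and let $\pi$ be concentrated on a maximizing query. Then

$$\mathbb E_{v\sim\mu_0}\Big[\mathbb E_{w\sim\nu}|\langle w,v\rangle|^p-\Gamma^p\big(\|v\|^p+\mathbb E_{q\sim\pi}|\langle q,v\rangle|^p\big)\Big]\le0. \tag{6}$$

Condition (4) says that $\mathbb E_\nu|\langle w,v\rangle|^p\ge(|\langle q,v\rangle|-\alpha\|v\|)_+^p$ for all $q,v$. So the laws on the cube $\{\|w\|_\infty\le512(H+1)\}$ that satisfy it form a convex, weakly compact set. The left side of (6) is affine and continuous in $(\nu,\pi)$, and affine in $\mu_0$. By the minimax theorem [Fan, 1953], one pair $(\nu,\pi)$ satisfies (6) for all $\mu_0$. Point masses and homogeneity give (5).

**Step 2: A noisy protocol on real inputs.** Fix $\mu$ as in the Claim. Draw $v$ from $\mu$ with probability $1/2$, and otherwise uniformly from $\{e_1/\kappa,\dots,e_n/\kappa\}$. Let $\bar\mu$ be the law of $\theta v$, where $\theta$ is independent and uniform on $[-1,1]$. Then $\bar\mu$ is symmetric and obeys the same support and moment bounds as $\mu$.

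For each player and each $j=0,\dots,J$, publicly draw a list of independent samples from $\bar\mu$, whose length is Poisson with mean $2^j$. All lists are independent. A player with a real input proceeds as follows.

1. For every entry $v$ of the player's $j$-th list, toss a private fair bit. Add $\lambda_jv$ to the input if the bit is one.
2. Round each coordinate privately, without bias, to an adjacent multiple of $\eta$.
3. Divide by $\eta$ and run the given protocol, using the zero vector if the result is out of range.

Bob multiplies his answer by $\eta$. We call the result $Y$.

Call the lists *short* if the sum of $\lambda_j\|v\|_\infty$ over all their entries is at most $L$. This sum has mean at most $2^{J+2}n\kappa$, so the lists are short with probability at least $0.999$. For short lists and inputs with $\|x\|_\infty,\|y\|_\infty\le L+\kappa$, both players stay in range. The answer then refers to the vector

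$$f=x+y+\xi+\xi',$$

where $\xi$ is the total added noise and $\xi'$ is the rounding error. The rounding error has conditional mean zero, and $\|\xi'\|_*\le2\kappa\eta=\delta/10$.

At level $j$, the two players together add a Poisson number, of mean $2^j$, of independent symmetric vectors. The type inequality and Minkowski's inequality give

$$(\mathbb E\|\xi\|^p)^{1/p}\le\sum_j\tau\lambda_j2^{j/p}=\frac\delta{500},\qquad(\mathbb E|\langle q,\xi\rangle|^p)^{1/p}\le\frac\delta{500}\quad\text{for each }q. \tag{7}$$

The second bound holds because the real line has type $p$ with constant one.

**Step 3: The random vector.** Let $\omega$ consist of the lists and the public coins of the given protocol. For fixed $\omega$ we have a private-coin protocol, with transcript distributions $\Pi^\omega_{x,y}$. Define a pseudometric $D\le1$ on input pairs by

$$D^2(x,y;x',y')=\mathbb E_\omega\,h^2(\Pi^\omega_{x,y},\Pi^\omega_{x',y'}).$$

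Let $\phi(x)=\sqrt{\Pi^\omega_{x,-x}}$, viewed as a function of $\omega$ and the transcript. It is a unit vector in a Hilbert space, whose norm we denote by $|\cdot|$. Let $\Lambda=[-L,L]^n$, and put

$$\Phi(x)=(2L)^{-n/2}\,\mathbb 1[x\in\Lambda]\,\phi(x),\qquad\psi(t)=\frac12\int|\Phi(x+t)-\Phi(x)|^2\,dx.$$

With the unitary Fourier transform, $|\hat\Phi|^2$ is a probability density on $\mathbb R^n$. Draw $w_0$ from it. Plancherel's theorem gives

$$\psi(t)=\mathbb E\,[1-\cos\langle w_0,t\rangle]. \tag{8}$$

For $x$ uniform on $\Lambda$, let

$$\Delta(t)=\mathbb E_xD^2(x,-x;\,x+t,-x-t),\qquad\beta(t)=\Pr[x+t\notin\Lambda]\le\frac{n\|t\|_\infty}{2L}.$$

Split the integral defining $\psi$ according to whether both or only one of $x$ and $x+t$ lie in $\Lambda$. This gives

$$\Delta(t)\le\psi(t)\le\Delta(t)+\beta(t). \tag{9}$$

**Step 4: Correctness makes $\psi$ large.** Apply the triangle inequality through $(x,-x)$, and then Fact 4(4). Since $\psi$ is even,

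$$\mathbb E_xD^2(x+u,-x;\,x-u,-x)\le4\Delta(u)+4\Delta(-u)\le8\psi(u). \tag{10}$$

Fix $x\in\Lambda$, a query $q$, and $u$ with $\|u\|_*=1$. We compare the runs on $(x+u,-x)$ and $(x-u,-x)$. Bob has the same input in both. Given $\omega$ and the transcript, the law of his private coins does not depend on Alice's input. So in both runs $Y$ is the same randomized function of $\omega$ and the transcript.

*Accurate case.* Suppose $\langle q,u\rangle=1$ and $\|u\|\le1/(1+\delta)\le1-\delta/2$. By (7), with probability at least $0.959$ the lists are short and both $\|\xi\|$ and $|\langle q,\xi\rangle|$ are at most $\delta/10$. In that event $f=\pm u+\xi+\xi'$ satisfies

$$\pm\langle q,f\rangle\ge1-\delta/5>1-\delta/2+\delta/5\ge\|f\|.$$

So $Y$ has the sign $\pm$ with probability at least $0.959\cdot\frac23>\frac58$. The two runs thus have total variation distance at least $1/4$, and $D^2\ge1/32$ by Fact 4(1). By (10),

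$$\psi(u)\ge1/256. \tag{11}$$

*Unbiased case.* Given any short lists, the conditional means of $Y$ in the two runs differ by exactly $2\langle q,u\rangle$. In each run, (7) gives

$$\mathbb E\big[Y^2\,\mathbb 1[\text{short}]\big]\le\mathbb E\big[\langle q,f\rangle^2+\|f\|^2\big]\le2\Big(1+\frac1{500}+\frac1{10}\Big)^2<\frac52.$$

By Markov's inequality, with probability at least $1/2$ the lists are short and the two conditional second moments sum to at most $15$. For such lists, apply Fact 4(2) and data processing to the joint law of the public coins and the transcript. Its squared Hellinger distance between the two runs is at least $\langle q,u\rangle^2/15$. Averaging over the lists gives $D^2\ge\langle q,u\rangle^2/30$. By (10),

$$\psi(u)\ge\langle q,u\rangle^2/240. \tag{12}$$

**Step 5: Little communication makes $\psi$ small.** Fix $\omega$ and run the noisy protocol on $(x,-x)$. The private bits attached to the list entries are independent. The sum of their mutual informations with the transcript is therefore at most the entropy of the transcript, which is at most $s$.

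Consider an entry $v$ of Alice's $j$-th list, and let $\omega-v$ denote $\omega$ with this entry removed. Conditioning its bit on zero or one gives the transcript laws $\Pi^{\omega-v}_{x,-x}$ and $\Pi^{\omega-v}_{x+\lambda_jv,-x}$. By Fact 4(3), its information is at least their squared Hellinger distance. Bob's entries are treated in the same way.

For a Poisson list of mean length $2^j$ and any $G\ge0$,

$$\mathbb E\sum_{v\in\text{list}}G(v,\omega-v)=2^j\,\mathbb E\,G(v',\omega),$$

where $v'\sim\bar\mu$ is independent of $\omega$. Consequently, for every $x$ and $j$,

$$\mathbb E_{v\sim\bar\mu}\big[D^2(x,-x;\,x+\lambda_jv,-x)+D^2(x,-x;\,x,-x+\lambda_jv)\big]\le s2^{-j}. \tag{13}$$

Put $t=\lambda_jv$ and follow the path

$$(x,-x)\ \to\ (x+t,-x)\ \to\ (x+t,-x-t).$$

The first move is the first term of (13). The second move is the second term, with $x+t$ in place of $x$. This shift changes the average over $\Lambda$ by at most $\beta(t)$, and $\beta(t)\le n^2\kappa/(2L)\le2^{-J}/3$. The triangle inequality and (9) now give

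$$\mathbb E_{v\sim\bar\mu}\,\psi(\lambda_jv)\le2s2^{-j}+3\,\mathbb E\,\beta(\lambda_jv)\le3s2^{-j}.$$

For $|z|\ge2$ we have $\mathbb E_\theta[1-\cos\theta z]=1-(\sin z)/z\ge1/2$. Using (8) and the two halves of the mixture $\bar\mu$, we obtain, for $0\le j\le J$,

$$\Pr_{w_0,\,v\sim\mu}\big[|\langle w_0,v\rangle|\ge2/\lambda_j\big]\le12s2^{-j},\qquad\Pr\big[\|w_0\|_\infty\ge2\kappa/\lambda_j\big]\le12ns2^{-j}. \tag{14}$$

**Step 6: Truncation.** Let $w_1=w_0\,\mathbb 1[\|w_0\|_\infty<H]$. By (14), $w_1\ne w_0$ with probability at most $\zeta$. Let $\sigma$ be an independent vector of random signs, and set

$$w=512\,\big(w_1+2\kappa\sqrt\zeta\,\sigma\big).$$

Then $\|w\|_\infty\le512(H+1)$.

For $v$ in the support of $\mu$ we have $|\langle w_1,v\rangle|\le Hn^2\kappa\le2/\lambda_J$. Summing (14) over the scales gives

$$\mathbb E_{w_1,\,v\sim\mu}|\langle w_1,v\rangle|^p\le\Big(\frac2{\lambda_0}\Big)^p+\sum_{j<J}\Big(\frac2{\lambda_{j+1}}\Big)^p12s2^{-j}=\Big(\frac2{\lambda_0}\Big)^p(1+24sJ).$$

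Also $2\kappa\sqrt\zeta\,\|v\|_2\le1$. Thus $\mathbb E_\mu N(v)^p\le\Gamma^p$ for

$$\Gamma=512\Big(\frac2{\lambda_0}(25sJ)^{1/p}+1\Big),$$

which has the stated order.

It remains to prove (4). In the accurate case, let $u$ be as in (11). Jensen's inequality and $|z|\ge1-\cos z$ give

$$N(u)\ge512\,\mathbb E|\langle w_1,u\rangle|\ge512\,(\psi(u)-2\zeta)\ge1.$$

Now take any $v$ and put $a=\max_q|\langle q,v\rangle|$. If $a\le(1+\delta)\|v\|$, then (4) holds. Otherwise one of $\pm v/a$ is such a vector $u$, so $N(v)\ge a$.

In the unbiased case, let $\|u\|_*=1$, so that $\|u\|_2\ge1/\kappa$. Using $z^2\ge2(1-\cos z)$ and (12),

$$\frac{N(u)^2}{512^2}=\mathbb E\langle w_1,u\rangle^2+4\kappa^2\zeta\|u\|_2^2\ge2(\psi(u)-2\zeta)+4\zeta\ge\frac{\langle q,u\rangle^2}{120}.$$

This gives (4) with $\alpha=0$. The Claim and the lemma follow. □

Both theorems use the following consequence. Suppose $N(v)\le\|Bv\|_t$ for all $v$, where $t\in\{1,2\}$ has dual exponent $t'$. By the Hahn–Banach theorem, a functional bounded by a sum of two seminorms is a sum of two functionals, one bounded by each. So (4) gives

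$$q=B^{\mathsf T}c_q+b_q,\qquad\|c_q\|_{t'}\le1,\qquad|\langle b_q,v\rangle|\le\alpha\|v\|\ \text{ for all }v. \tag{15}$$

Define a linear map $T$ into $L_2(\pi)$ by $(Tz)(q)=\langle c_q,z\rangle$. Since $p\le2$ and $\alpha\le2$, substituting (15) into (5) gives

$$N(v)\le\Gamma\big(3\|v\|+\|TBv\|_{L_2(\pi)}\big). \tag{16}$$

### 3.2 PROOF OF THEOREM 1:

*Proof.* Apply Lemma 7, and take $B\in\mathbb R^{d\times n}$ from Fact 5(1). Use (15) with $t=1$. Since $\|c_q\|_\infty\le1$, the columns of $T$ have norm at most one.

By Fact 5(2), there is a matrix $A_0$ with $O(\Gamma^2\log(2d))$ rows on whose kernel $\|Tz\|_{L_2(\pi)}\le\|z\|_1/(4\Gamma)$. Put $A=A_0B$. If $Av=0$, then (16) gives

$$\|Bv\|_1\le2N(v)\le6\Gamma\|v\|+\tfrac12\|Bv\|_1,$$

and hence $\|Bv\|_1\le12\Gamma\|v\|$.

Store $Af$, together with $k$ independent sketches of $Bf$ from Lemma 6. Choose $g\in\arg\min\{\|g\|:Ag=Af\}$ as a fixed function of $Af$. The minimum is attained because the space is finite-dimensional. We have $A(f-g)=0$ and $\|f-g\|\le2\|f\|$, so

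$$\|B(f-g)\|_1\le24\Gamma\|f\|.$$

The vector $g$ does not depend on the randomness of the sketches. Subtract the sketch of $Bg$ from each copy, decode, and let $\hat z$ be the average of the $k$ results. The estimator (1) then satisfies

$$\mathbb E[\hat y_q]=\langle c_q,Bf\rangle=\langle q,f\rangle-\langle b_q,f\rangle,\qquad\mathrm{Var}[\hat y_q]\le\frac{O(\Gamma^2\log^4(2d))}{k}\,\|f\|^2.$$

The bias is at most $(1+\delta)\|f\|$ by (15). Some $k=\tilde O(\Gamma^2/\delta^2)$ makes the variance at most $\delta^2\|f\|^2$. The total number of counters is $\tilde O(\tau^2s^{2/p}/\delta^4)$. The last assertion follows from $p=\tau=1$ and Chebyshev's inequality. □

### 3.3 PROOF OF THEOREM 2:

*Proof.* Apply Lemma 7 with $p=2$, and let $B=(\mathbb E[ww^{\mathsf T}])^{1/2}$. Then $N(v)=\|Bv\|_2$. Use (15) with $t=2$.

The matrix $\mathbb E_\pi[c_qc_q^{\mathsf T}]$ has trace at most one, so it has $r\le4\Gamma^2$ eigenvalues above $1/(4\Gamma^2)$. Let the rows of $A_0$ be the corresponding eigenvectors, and put $A=A_0B$. If $Av=0$, then $\|TBv\|_{L_2(\pi)}\le\|Bv\|_2/(2\Gamma)$. By (16),

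$$\|Bv\|_2\le6\Gamma\|v\|\qquad\text{for }v\in\ker A.$$

By Fact 5(3), there is a matrix $B'$ that agrees with $B$ on $\ker A$ and satisfies $\|B'v\|_2\le C\tau\Gamma\|v\|$ for all $v$. Since $B-B'$ vanishes on $\ker A$, we can write $B-B'=KA$. Let $K_1,\dots,K_r$ be the columns of $K$. The estimator in the theorem equals

$$\hat y_q=\langle c_q,KAf\rangle+\langle Sc_q,SB'f\rangle.$$

By (3), its mean is $\langle c_q,Bf\rangle$ and its variance is at most $2C^2\tau^2\Gamma^2\|f\|^2/k$. By (15), its bias is at most $\alpha\|f\|$, which is zero in the unbiased case. □

**How to choose the control variates:** For the $\ell_2$ guarantee, the proof yields an explicit rule for every query family. One should count exactly the projection of $f$ onto a subspace that is close to all the queries. Define

$$d_r=\min_{\dim E\le r}\ \max_{q\in\mathcal Q}\ \mathrm{dist}_2(q,E),\qquad V=\min_{r\ge0}\big(r+d_r^2/\varepsilon^2\big).$$

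**Corollary 8.** *Let $\|f\|=\varepsilon\|f\|_2$, assume (2), and let $M\ge C_0(n\kappa)^{11}$. If an accurate or an unbiased $s$-bit protocol exists, then $V=\tilde O(s)$. Conversely, a linear sketch with $O(V+1)$ counters has an unbiased estimator with variance at most $\|f\|^2/3$.*

*Proof.* Take $\delta=\tau=1$ in the preceding proof. Then

$$q=A^{\mathsf T}K^{\mathsf T}c_q+B'^{\mathsf T}c_q+b_q.$$

The first term lies in a fixed subspace of dimension at most $r\le4\Gamma^2$. The other two have Euclidean norm $O(\Gamma\varepsilon)$. Thus $V=O(\Gamma^2)=\tilde O(s)$.

Conversely, take optimal $r$ and $E$, and store the projection of $f$ onto $E$ exactly. Answer the part of $q$ orthogonal to $E$ with one Count-Sketch row of width $\lfloor6d_r^2/\varepsilon^2\rfloor+1$. The claim follows from (3). □

### 3.4 PROOF OF PROPOSITION 3:

*Proof.* Let $t=k^2$, $n=t^{10}$ and $\varepsilon=1/(400k)$. Split $[n]$ into $t$ blocks of size $t^9$. Draw $n^2$ independent queries. Each has one nonzero entry per block, with a uniform position and a uniform sign. Then (2) holds with $\kappa=n$. The family has the following two properties with probability $1-o(1)$, and we fix a family that has both.

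*(a) For $1\le u\le t$ and $1\le y\le t^2$, any $u$ queries have at most $5(u+y)$ nonzero entries in any $y$ coordinates.*

There are at most $t^{20(u+y)}$ choices of queries and coordinates. Each choice fails with probability at most $(uy/t^9)^{5(u+y)}\le t^{-30(u+y)}$. A union bound proves (a).

*(b) For every matrix $A$ with $r=\lfloor t/100\rfloor$ rows, at least $9/10$ of the queries are far from $A$.* Here $q$ is *far* if, after restricting both to the support of $q$, its squared distance from the row space of $A$ is at least $t/2$.

For fixed $A$, the projection of a random query onto this row space has expected squared length at most $r$. So the query fails to be far with probability at most $1/50$. It fails exactly when some subset $R$ of the restricted rows satisfies

$$\det\mathrm{Gram}(R,q)<(t/2)\det\mathrm{Gram}(R).$$

Over all possible queries, these are $2^r(2t^9)^t$ polynomial inequalities of degree at most $2r$ in the $rn$ entries of $A$. Any $P\ge v$ polynomials of degree at most $D$ in $v$ variables have at most $(CDP/v)^v$ sign patterns [Warren, 1968; Pollack and Roy, 1993]. Hence the matrices $A$ define only $\exp(O(nt^2\log n))$ different sets of far queries. By Hoeffding's inequality, each such set violates (b) with probability $\exp(-\Omega(n^2))$. A union bound proves (b).

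*The algorithm.* For the analysis, normalize $\|f\|_1=1$. In the first pass, use Count-Sketch to find a set $F$ of $O(1/\varepsilon)$ coordinates containing every $i$ with $|f_i|>\varepsilon/200$. Also draw $O(\varepsilon^{-1}\log n)$ independent $\ell_1$ samples of small constant relative error, each costing polylogarithmic space [Jowhari et al., 2011].

Call $\sum_{i\in\mathrm{supp}(q)\setminus F}|f_i|$ the *light mass* of $q$. Mark $q$ if at least an $\varepsilon/3$ fraction of the samples falls in $\mathrm{supp}(q)\setminus F$. With high probability, every query of light mass above $\varepsilon$ is marked, and every marked query has light mass at least $\varepsilon/10$.

Consider any $u\le t$ marked queries, and the $y\le t^2$ coordinates that lie in at least ten of their supports. The number $I$ of their nonzero entries in these coordinates satisfies $10y\le I\le5(u+y)$, so $I\le10u$. Adding the light masses gives

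$$u\varepsilon/10\le10+10u\cdot\varepsilon/200.$$

Thus $u\le200/\varepsilon$. This is less than $t$ for large $k$, so at most $200/\varepsilon$ queries are marked.

In the second pass, count the coordinates in $F$ and the marked queries exactly. Answer an unmarked query from $F$ alone, with error at most $\varepsilon$. The space is $k\cdot\mathrm{polylog}(nM)$ bits.

*The lower bound.* Fix a sketch matrix $A$ with at most $t/100$ rows. Choose $q$ uniformly, and let $f$ be standard Gaussian on its support and zero elsewhere. If $q$ is far, then given $q$ and $Af$, the value $\langle q,f\rangle$ is Gaussian with variance at least $t/2$. Any estimate is then within $k/20$ of it with probability at most $(k/10)/\sqrt{\pi t}<0.06$.

By Markov's inequality, $2\|f\|>k/20$ with probability at most $0.08$. The success probability is therefore at most $0.1+0.06+0.08<2/3$. Averaging over the randomness of the sketch completes the proof. □

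## 4 CONCLUSION

For polynomially conditioned seminorm guarantees and a sufficiently large polynomial range of frequencies, every turnstile algorithm for linear queries yields a control variate estimator. The estimator needs one pass and at most quadratically many counters, up to logarithmic factors, and the exponent is optimal. For polylogarithmic type 2 constant, the linear form proposed by Pratap and Kulkarni is optimal up to polylogarithmic factors, once several control variates and a change of variables are allowed.

Three questions remain. We preserve exact unbiasedness only in type 2, and do not know whether it can be preserved at polynomial cost for every seminorm. Proposition 3 uses two passes, so it leaves open the best exponent against one-pass algorithms. Finally, our matrices come from a minimax argument, and it would be useful to know when they can be computed and applied efficiently.
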